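# A Noise Threshold for Learning-Augmented $k$-Median of Lines Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted labels with a small constant error rate give near-optimal $k$-median clusterings of points. For lines, the corresponding guarantee is known only under a stability assumption. We ask how much independent label noise can be tolerated when the lines are arbitrary, and show that the threshold is at noise rate $\alpha=k^{-1/2}$. If $\alpha=O(\varepsilon^2/(\sqrt k\log^2 n))$, we compute a $(1+\varepsilon)$-approximation with $k$ centers in time polynomial in the input size and $1/\varepsilon$. This holds in every dimension, with no assumption on stability or cluster sizes. If $\alpha\ge k^{-1/2+\gamma}$ for a fixed $\gamma>0$, then even a $2^{\mathrm{poly}(n)}$-approximation is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The lower bound holds in the plane, with large balanced clusters, even when the noise only deletes labels. The algorithm reduces label correction to weighted matching. The lower bound constructs instances whose noisy optimal labels can be simulated without knowing a solution.

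## 1 Introduction

In the $k$-median of lines problem, we are given $n$ lines in $\mathbb R^d$ and seek $k$ points minimizing the total distance from each line to its nearest point. Deciding whether the optimum is zero is NP-hard already in the plane (Megiddo & Tamir, 1982). Any polynomial-time approximation therefore needs additional information.

The paper *Learning-Augmented Algorithm for $k$-Median of Lines Clustering* (Anonymous, n.d.) proposes to use predicted labels. Its input includes a partition $L_1,\dots,L_k$ with *error rate* $\alpha$, meaning that $|L_i\cap L_i^*|\ge(1-\alpha)\max(|L_i|,|L_i^*|)$ for an optimal clustering $L_1^*,\dots,L_k^*$. Its $(1+O(\alpha))$ guarantee relies on a further condition, $\alpha$-stability, which postulates a triangle inequality between certain pairs of centers and the lines of a cluster.

We drop the geometric condition and study the standard benign model of errors, in which labels are corrupted independently.

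**The random-noise setting.** Fix an optimal clustering. A *random predictor with noise rate $\alpha$* gives the lines independent labels $y(\ell)\in[k]\cup\{\bot\}$ such that, for $\ell\in L_i^*$,
$$\Pr[y(\ell)\ne i]\le\alpha,\qquad \Pr[y(\ell)=j]\le\alpha/k\quad\text{for all } j\in[k]\setminus\{i\}.$$
Each label is drawn once. There are two basic examples. The *flip predictor* replaces each label, with probability $\alpha$, by a uniform element of $[k]$. The *deletion predictor* replaces it by $\bot$ instead.

**Table 1: Results for the $k$-median of lines problem.**

| Space | Labels | Approximation | Time | Reference |
|:-:|:-:|:-:|:-:|:-:|
| $\mathbb R^2$ | none | $1+\varepsilon$ | $n(\log n/\varepsilon)^{O(k)}$ | Perets (2011) |
| $\mathbb R^d$ | error rate $\alpha$, $\alpha$-stable | $1+O(\alpha)$ | $\tilde O(9^dn/(1-2\alpha)^2)$ | Anonymous (n.d.) |
| $\mathbb R^d$ | random, $\alpha=O\big(\frac{\varepsilon^2}{\sqrt k\log^2n}\big)$ | $1+\varepsilon$ | polynomial | Theorem 1 |
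| $\mathbb R^2$ | random, $\alpha\ge k^{-1/2+\gamma}$ | $2^{\mathrm{poly}(n)}$ | not polynomial unless NP = RP | Theorem 2 |

### 1.1 Motivation for Our Work

**A few lines can determine a center.** Suppose that many cameras see an object from almost the same direction and one sees it from the side. The side view alone determines the depth. A single lost label can thus ruin an arbitrarily large cluster, and the line must be found again among the other lines of the input.

**Random noise might be harmless.** Adversarial errors can be placed on exactly the decisive lines. Independent errors miss most of them, revealing a random $1-\alpha$ fraction of the solution. It is not evident that a worst-case instance can remain hard after such a disclosure.

### 1.2 Our Contributions

- We correct the labels of all clusters jointly. A sampling procedure leaves each cluster with at most one consequential error, and a minimum-weight matching repairs these errors.
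- We encode Vertex Cover so that the solution stays hidden when almost all labels are revealed.
- The two results meet at the exponent $1/2$.

**Theorem 1.** *For every $\theta\in(0,1)$ there are a constant $c>0$ and a randomized algorithm with the following property. Given $n$ lines in $\mathbb R^d$, a number $\varepsilon\in(0,1)$, and labels from a random predictor with noise rate*
$$\alpha\le\frac{c\,\varepsilon^2}{\sqrt k\,\ln^2n},$$
*it returns a $(1+\varepsilon)$-approximate set of $k$ centers with probability at least $1-\theta$. Its running time is polynomial in the input size and $1/\varepsilon$.*

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and $\kappa>0$. Let $\alpha(k)\in[k^{-1/2+\gamma},1]$ be rational and computable in time polynomial in $k$. Suppose that a randomized polynomial-time algorithm, given labels from the deletion predictor with rate $\alpha(k)$, returns a $2^{n^\kappa}$-approximation with probability at least $2/3$ for every planar instance and every optimal clustering of it. Then $\mathrm{NP}=\mathrm{RP}$.*

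*The same holds for the flip predictor. It suffices that the algorithm succeed for optimal clusterings whose cluster sizes all lie between $2k+2$ and $2k+4$.*

Probabilities are over both the labels and the algorithm. For $n\le\mathrm{poly}(k)$ and $\alpha=k^{-a}$, the ratio achievable in polynomial time thus jumps from $1+o(1)$ when $a>1/2$ to more than $2^{n^\kappa}$ when $a<1/2$. The exponent comes from the quantity $k\alpha^2$, which governs whether some cluster suffers two errors on decisive lines.

### 1.3 Related Work

**Line-based clustering.** Gao et al. (2008) proved a dimension-free Helly-type theorem for balls meeting flats. Approximation schemes without labels were given by Perets (2011), by Marom & Feldman (2019) for $k$-means, and by Eiben et al. (2021) for $k$-means of axis-parallel flats. They take time exponential in $k$.

**Learning-augmented algorithms for clustering.** For points, Ergun et al. (2022) obtained a $(1+O(\alpha))$-approximation for $k$-means with large clusters, and also studied deletion predictors. Gamlath et al. (2022) studied adversarial and random label noise for $k$-means, with positive results even at high random noise rates. For $k$-median of points, Nguyen et al. (2023) handle every error rate below $1/2$, with ratio $1+O(\alpha/(1-2\alpha))$. Huang et al. (2025) and Cheng et al. (2026) obtain better constants. Theorem 2 shows that these guarantees have no analogue for arbitrary lines, even under independent noise.

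**Techniques used from earlier work.** Our anchor triples are a variant of the small determining sets of Gao et al. and Marom & Feldman. Peeling such sets follows Agarwal et al. (2008) and Varadarajan & Xiao (2012). Lemma 4 applies the sampling lemma of Gärtner & Welzl (2001), and the shrinking pool resembles successive sampling (Mettu & Plaxton, 2004). The lower bound borrows the simulation paradigm of zero knowledge. Simulation of randomly leaked values is also central to private circuits (Ishai et al., 2003; Ananth et al., 2018).

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. The input $L$ is an ordered list of $n\ge k\ge2$ lines with rational descriptions. Parallel lines are allowed. Let $\delta(\ell,x)$ be the Euclidean distance from a line to a point. Put $\Delta(A,C)=\sum_{\ell\in A}\min_{x\in C}\delta(\ell,x)$ and $\Delta(A,x)=\Delta(A,\{x\})$.

**Definition 1** ($k$-median of lines). *Find $k$ points $C\subset\mathbb R^d$ minimizing $\Delta(L,C)$.*

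An *optimal clustering* consists of optimal centers $c_1^*,\dots,c_k^*$ and a partition $L_1^*,\dots,L_k^*$ assigning each line to a nearest center. Its cost is $\tau$.

The case of one center is a convex program, which can be solved to any relative accuracy in polynomial time by the ellipsoid method. (Its optimum is either zero, which linear algebra detects, or at least inverse exponential in a polynomial of the input size.) For $A\subseteq L$ we can therefore compute a point $\hat c(A)$ and a rational number $f(A)$ with
$$\Delta(A,\hat c(A))\le f(A)\le(1+\varepsilon/8)\min_x\Delta(A,x).$$

For lines $a,b$, let $\sin(a,b)$ be the sine of the angle between their directions. Let $z(a,b)$ be the point of $a$ closest to $b$. If the lines are parallel, take the point of $a$ closest to the origin.

**Definition 2** (Anchor triple). *An anchor triple is a triple $(a,b,e)$ of lines, not necessarily distinct, with $\sin(a,e)\le\sin(a,b)$. It dominates a line $\ell$ if*
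$$\sin(a,\ell)\le\sin(a,b)\quad\text{and}\quad\delta(\ell,z(a,b))\le\delta(e,z(a,b)).$$

**Lemma 3.** *If $(a,b,e)$ dominates $\ell$, then $\delta(\ell,x)\le11\,\Delta(\{a,b,e\},x)$ for all $x\in\mathbb R^d$ (see Appendix A.1 for the proof).*

Every nonempty $A\subseteq L$ contains a triple $\mathrm{anc}(A)$ dominating all of $A$. Take $a$ to be its first line, $b$ to maximize $\sin(a,b)$, and $e$ to maximize $\delta(e,z(a,b))$, breaking ties by the input order.

Let $\nu_A(\ell)$ be the maximum number of pairwise disjoint anchor triples in $A$ that dominate $\ell$. The *depth* $h_A(\ell)$ is the size of a maximal such family, chosen greedily in a fixed order. It is computable in polynomial time, and $\nu_A(\ell)/3\le h_A(\ell)\le\nu_A(\ell)$.

Removing a line destroys at most one triple of the family. So if $M\subseteq A$, $|A\setminus M|\le1$ and $h_A(\ell)\ge2$, Lemma 3 gives
$$\delta(\ell,x)\le\frac{11\,\Delta(M,x)}{h_A(\ell)-1}\qquad\text{for all }x.\tag{1}$$

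**Lemma 4.** *Let $A'$ contain each line of $A$ independently with probability $p$. For every integer $j\ge1$, the expected number of $\ell\in A\setminus A'$ with $\nu_{A'}(\ell)<j$ is at most $12j/p$ (see Appendix A.2 for the proof).*

## 3 The Learning-Augmented Algorithm Below the Threshold

### 3.1 The Overview of Our Algorithm

A small cluster can receive about $\alpha n/k$ false lines, far more than it has true ones. We therefore start from a small random batch, in which each cluster is unlikely to receive two false lines. By (1), such a batch certifies which other lines can safely be assigned to each cluster.

The algorithm keeps a pool of unassigned lines. Outside the batch, it reads a label only after finding a fallback cluster that can take the line if the label proves unusable. Every line whose label is read thus leaves the pool, and the labels remaining in the pool keep their original distribution. After logarithmically many rounds only the batches remain unassigned. A matching then corrects their labels.

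Set
$$R=\lceil\log_2(3n/\theta)\rceil,\qquad g=\lceil10^{10}R/(\theta\varepsilon)\rceil,\qquad\lambda=2000.$$
For a small enough $c=c(\theta)$, the hypothesis of Theorem 1 implies
$$\alpha Rg\le\frac{\theta\varepsilon}{600\sqrt k}.\tag{2}$$

---

**Algorithm 1** Sample-and-Repair

**Input:** Lines $L$, labels $y$, and parameters $k,\varepsilon,\theta$.
**Output:** A set of at most $k$ centers.

1. Set $P\leftarrow L$ and $Q_i\leftarrow\emptyset$ for all $i\in[k]$.
2. For $t=1,\dots,R$, as long as $P\neq\emptyset$:
   - (a) Set $p\leftarrow\min(1,kg/|P|)$, $\mu\leftarrow\lambda/(gp)$, and $q_i\leftarrow0$ for all $i$.
   - (b) Move each line of $P$ to the batch $B^t$ independently with probability $p$, and read the labels in $B^t$. Let $B_i^t$ be the part with label $i$. Write $b_i=|B_i^t|$ and $h_i=h_{B_i^t}$.
   - (c) For each $\ell\in P$ in turn, look for an index $i$ with $h_i(\ell)\ge2+b_i/\lambda$ and $q_i+1\le\mu b_i$. If one exists, remove $\ell$ from $P$ and read $j=y(\ell)$. Then:
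     - if $j\ne\bot$ and $h_j(\ell)\ge2$, add $\ell$ to $Q_j$;
     - otherwise, add $\ell$ to $Q_i$ and increase $q_i$ by one (a *fallback*).
3. If $P\ne\emptyset$ or no repair (Definition 3) exists, return arbitrary centers.
4. Compute a repair $M_1,\dots,M_k$ of minimum value, and return $\hat c(M_1),\dots,\hat c(M_k)$.

---

Batches of rounds that are not executed are empty.

### 3.2 The Sampling Phase

When analyzing a round, we condition on all earlier coins and all labels read earlier. The labels in the pool are then still independent, with their original laws. Within a round, $P$ denotes the pool at its start, $N=|P|$, and we omit the superscript $t$.

**Lemma 5.** *Each round leaves at most $N/2$ lines in the pool in expectation. Hence the final pool is empty with probability at least $1-\theta/3$.*

*Proof.* If $p=1$, the pool becomes empty. Assume therefore that $pN=kg$, and let $m_i=|P\cap L_i^*|$.

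Each line of $P\cap L_i^*$ enters $B_i$ independently with probability at least $p/2$. By thinning, $B_i$ contains a sample of this set of rate exactly $p/2$. Since $\nu$ is monotone and $h\ge\nu/3$, Lemma 4 gives
$$\mathbb E\,\big|\{\ell\in(P\cap L_i^*)\setminus B: h_i(\ell)<j\}\big|\le72j/p.\tag{3}$$

Call $i$ *typical* if $|b_i-pm_i|\le pm_i/2$. Call it *full* if $q_i+1>\mu b_i$ at the end of the round. We count the remaining lines according to their optimal cluster.

*Clusters that are not typical.* The variable $|B\cap L_i^*|$ has mean $pm_i$ and variance at most $pm_i$. Each wrong label changes at most two of the counts $b_i$. Thus
$$\mathbb E\sum_i|b_i-pm_i|\le\sqrt{kpN}+2\alpha pN.$$
These clusters consequently contain at most $(2/\sqrt g+4\alpha)N$ pool lines in expectation.

*Typical full clusters.* For such a cluster, $m_i\le2b_i/p\le2g(q_i+1)/\lambda$. A fallback occurs only if the line has a wrong label or has depth less than $2$ in its optimal cluster. By (3) and $\alpha g\le1$,
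$$\mathbb E\sum_i(q_i+1)\le\alpha N+144k/p+k\le146N/g.$$
These clusters contain at most $292N/\lambda$ pool lines in expectation.

*Typical clusters that are not full.* A line of $L_i^*$ remains only if $h_i(\ell)<2+b_i/\lambda$. This implies $h_i(\ell)<3+\lfloor2pm_i/\lambda\rfloor$. By (3), the expected number of such lines over all $i$ is at most $216N/g+144N/\lambda$.

As $g\ge10^4$, the three bounds sum to less than $N/2$. After $R$ rounds, the expected pool size is at most $n2^{-R}\le\theta/3$. $\square$

We next identify the errors that matter. For a round $t$ and a cluster $i$, list $A=B^t\cap L_i^*$ in layers: first the lines of $\mathrm{anc}(A)$, then those of $\mathrm{anc}(A\setminus\mathrm{anc}(A))$, and so on. This order does not depend on the labels of $A$.

A line of $A$ is *lost* if its label is not $i$. The $q$-th lost line is *heavy* if its position in the list is at most $21qg$, and *light* otherwise.

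If the $q$-th lost line $\ell$ is light, it follows at least $7qg$ complete layers, each of which dominates it. At most $q-1$ of these layers contain a lost line. Hence $\nu_{B_i^t}(\ell)\ge6qg$, and
$$h_{B_i^t}(\ell)\ge1+qg.\tag{4}$$

An *intruder* of cluster $i$ is a line of $B_i^t\setminus L_i^*$. The *incidents* of cluster $i$ are its intruders and its heavy lost lines, over all rounds. Let $\mathcal E$ be the event that every cluster has at most one incident.

**Lemma 6.** $\Pr[\mathcal E]\ge1-\theta/3$.

*Proof.* Fix a cluster and a round, and put $\rho=60\alpha g\le1/2$. The probability that the $q$-th lost line exists and is heavy is at most
$$\binom{21qg}{q}\alpha^q\le(21\mathrm e\,g\alpha)^q\le\rho^q.$$
So there is a heavy line with probability at most $2\rho$, and there are at least two with probability at most $2\rho^2$.

Each pool line becomes an intruder independently with probability at most $p\alpha/k$, and $pN\le kg$. There are thus at least $q$ intruders with probability at most $(\alpha g)^q\le\rho^q$.

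Intruders and heavy lines depend on disjoint sets of lines, so they are independent. Whatever happened in earlier rounds, this round gives the cluster an incident with probability at most $3\rho$, and at least two with probability at most $5\rho^2$. Over all rounds, the probability of at least two incidents is at most
$$5R\rho^2+\binom R2\,9\rho^2\le5R^2\rho^2.$$
By (2), the union bound over the clusters is $5kR^2\rho^2\le\theta/3$. $\square$

Let $S=\bigcup_tB^t$ and $L_i'=Q_i\cup(S\cap L_i^*)$. The next lemma shows that committing to the sets $Q_i$ costs little.

**Lemma 7.** *The probability that $\mathcal E$ holds and $\sum_i\Delta(L_i',c_i^*)>(1+\varepsilon/8)\tau$ is at most $\theta/3$.*

*Proof.* Lines placed in their optimal cluster contribute at most $\tau$. To bound the others, consider one round. Let $W_i=\Delta(B\cap L_i^*,c_i^*)$, and let $N_i$ count the lines of $P\setminus(B\cup L_i^*)$ with label $i$, whether or not that label is read.

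On $\mathcal E$, the set $B_i$ has at most one intruder. By (1), a line $\ell$ added to $Q_i$ satisfies
$$\delta(\ell,c_i^*)\le\frac{11W_i}{h_i(\ell)-1}.$$
At most $N_i$ lines enter $Q_i$ because a false label is accepted, and each costs at most $11W_i$. At most $\mu b_i$ lines enter by fallback, and each costs at most $11W_i/(1+b_i/\lambda)$. On $\mathcal E$, the misplaced lines of the round therefore cost at most
$$X_t=11\sum_iW_i(N_i+\lambda\mu).$$

We bound $\mathbb EX_t$ without conditioning on $\mathcal E$. Given $B$, we have $\mathbb E[N_i\mid B]\le\alpha N/k$. Also $\mathbb E\sum_iW_i\le p\tau$. Hence
$$\mathbb EX_t\le11p\tau(\alpha N/k+\lambda\mu)\le11(\alpha g+\lambda^2/g)\tau.$$
By (2) and the choice of $g$, we get $\mathbb E\sum_tX_t\le\theta\varepsilon\tau/24$. Markov's inequality completes the proof. $\square$

### 3.3 The Repair Phase

Let $S_i=\bigcup_tB_i^t$, and let $S_\bot$ be the set of lines of $S$ with label $\bot$. A *slot* is a triple $(i,t,q)\in[k]\times[R]\times[n]$. It *accepts* a line $\ell$ if $h_{B_i^t}(\ell)\ge1+qg$.

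**Definition 3** (Repair). *Start with the clusters $Q_i\cup S_i$. A repair moves some lines of $S$, including all of $S_\bot$. Each moved line is either inserted into a cluster other than its label or placed in a slot that accepts it. Each slot receives at most one line. Each cluster undergoes at most one operation: it gives up one line, or it has one line inserted. Lines in slots belong to no cluster. If the resulting clusters are $M_1,\dots,M_k$, the value of the repair is $\sum_if(M_i)$.*

**Lemma 8.** *A repair of minimum value, if one exists, can be found in polynomial time. On $\mathcal E$, there is a repair of value at most $(1+\varepsilon/8)\sum_i\Delta(L_i',c_i^*)$.*

*Proof.* Form a multigraph whose vertices are the clusters, the slots and the lines of $S_\bot$. Each permitted move of a line $\ell$ gives an edge between its source and its destination. The source is cluster $y(\ell)$, or $\ell$ itself if $y(\ell)=\bot$. The weight of the edge is the total change that this single move makes to $f$ at the endpoints that are clusters.

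Repairs are exactly the matchings that cover $S_\bot$. The value of a repair is $\sum_if(Q_i\cup S_i)$ plus the weight of its matching. Weighted matching in general graphs (Edmonds, 1965) therefore finds a best repair.

Now suppose that $\mathcal E$ holds, and move exactly the lost lines. Insert each heavy line into its optimal cluster. If the $q$-th lost line of cluster $i$ in round $t$ is light, place it in slot $(i,t,q)$, which accepts it by (4). The operations on a cluster are exactly its incidents, so this is a repair. It has $M_i\subseteq L_i'$ for every $i$, which gives the bound. $\square$

**Lemma 9.** *If the final pool is empty, then for every repair the centers $\hat c_i=\hat c(M_i)$ have cost at most $1+\varepsilon/8$ times the value of the repair.*

*Proof.* Every line is in some $M_i$ or in a slot. The lines of $M_i$ cost at most $f(M_i)$. For each $t$, the set $M_i$ contains all but at most one line of $B_i^t$. By (1), the lines in the slots $(i,t,q)$ have total distance to $\hat c_i$ at most
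$$\sum_{t=1}^R\sum_{q=1}^n\frac{11\,\Delta(M_i\cap B_i^t,\hat c_i)}{qg}\le\frac{11(1+\ln n)}{g}f(M_i)\le\frac\varepsilon8f(M_i).$$
Here we used that the batches are disjoint. $\square$

*Proof of Theorem 1.* By Lemmas 5–7, with probability at least $1-\theta$ the final pool is empty, $\mathcal E$ holds, and $\sum_i\Delta(L_i',c_i^*)\le(1+\varepsilon/8)\tau$. Lemmas 8 and 9 then bound the returned cost by $(1+\varepsilon/8)^3\tau\le(1+\varepsilon)\tau$. The algorithm computes polynomially many depths and one-center solutions, and one matching. $\square$

## 4 Hardness Above the Threshold

We reduce from Vertex Cover. Let the graph have $N$ vertices, none isolated, and let $K\in[N]$ be the permitted cover size.

The reduction must supply noisy optimal labels without knowing a cover. We arrange that a cover determines only whether certain groups of interchangeable pieces have $w$ or $w+1$ members. Each piece involves at most two lines. When $\alpha^2w$ is large, many pieces lose all their labels, and the extra piece cannot be detected.

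### 4.1 Schedules and Their Simulation

Choose an integer $w\ge(30N^3)^{1/\gamma}$ polynomial in $N$, and let $m=2w+1$. The instance consists of *stations*, which are sets of *sites*, and of *bundles*, which are sets of $m$ lines. Each site will hold one center, and each bundle joins two stations.

- There is one *hub* with $Nw+K$ sites. For every vertex $v$, we also call it station $(v,0)$.
- Each edge has a *selector* with $m$ sites.
- A vertex $v$ of degree $D$ has *forks* $(v,1),\dots,(v,D)$ with $m$ sites each, and a *terminal* $(v,D+1)$ with $w+1$ sites.
- For $0\le j\le D$, a *chain bundle* $G_{v,j}$ joins $(v,j)$ to $(v,j+1)$. Fork $(v,j)$ has *input* $G_{v,j-1}$ and *output* $G_{v,j}$.
- A *private bundle* joins fork $(v,j)$ to the selector of the $j$-th edge at $v$. Each site of the fork owns a different line of this bundle.

Let $k$ be the number of sites, and identify the sites with the labels. Then $w\le k\le9N^2w$.

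**Definition 4** (Schedule). *A schedule assigns every bundle line to a site in one of the two stations joined by its bundle. A fork site receives no private line other than its own. Each site receives at most one line, except that a fork site may receive its private line together with one output line.*

**Lemma 10.** *If a schedule exists, the graph has a vertex cover of size at most $K$.*

*Proof.* Let $s_{v,j}$ count the lines of $G_{v,j}$ assigned to station $(v,j)$. The size of the terminal forces $s_{v,D}\ge w$.

At fork $(v,j)$, input lines occupy $m-s_{v,j-1}$ sites. The fork therefore receives at most $s_{v,j-1}$ output lines and at most $s_{v,j-1}$ private lines. In particular, $s_{v,0}\ge\dots\ge s_{v,D}\ge w$.

The selector of an edge $uv$ must receive at least $2m-s_{u,0}-s_{v,0}$ lines, so $s_{u,0}+s_{v,0}\ge2w+1$. Thus $\{v:s_{v,0}>w\}$ is a vertex cover. The hub gives $\sum_v(s_{v,0}-w)\le K$, which bounds its size. $\square$

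Conversely, let $U$ be a vertex cover of size at most $K$, and let $\chi_v$ be the indicator of $v\in U$. We assemble a schedule from disjoint *pieces* of the following types.

| Type | One piece | Number of pieces |
|:--|:--|:-:|
| Hub, for $v$ | A hub site receives a line of $G_{v,0}$. | $w+\chi_v$ |
| Forward, for fork $(v,j)$ | A fork site receives its private line and an output line. | $w+\chi_v$ |
| Backward, for fork $(v,j)$ | A fork site receives an input line, and a selector site receives the fork site's private line. | $w+1-\chi_v$ |
| Terminal, for $v$ | A terminal site receives a line of $G_{v,D}$. | $w+1-\chi_v$ |

These pieces use every bundle line and every fork site exactly once. They fit into the terminals, into the hub because $|U|\le K$, and into the selectors because $U$ is a cover.

Choose the sites and chain lines of the pieces by independent uniformly random injections, one for each station and one for each chain bundle. Private lines follow their owners. Call the resulting random schedule $\sigma_U$.

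**Lemma 11.** *Without knowing $U$, one can sample in polynomial time a labeling of the bundle lines whose law is within total variation distance $1/10$ of the labeling $\sigma_U$ after independent deletions at rate $\alpha\ge k^{-1/2+\gamma}$.*

*Proof.* The simulator takes exactly $w$ pieces of every type. These fit into the stations and bundles. It places them by random injections, deletes each of their labels with probability $\alpha$, and gives label $\bot$ to every unused bundle line.

In both experiments, we may perform the deletions before choosing the injections. Call a piece *visible* if at least one of its labels survives. Every line outside the visible pieces has label $\bot$, and the restriction of a uniform injection to the visible pieces is uniform. Given the number of visible pieces of each type, their deletion patterns are independent, with laws depending only on the type. Conditioned on these numbers, the two experiments are therefore identical.

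The numbers are independent across types. A piece is invisible with probability $\pi\in\{\alpha,\alpha^2\}$. For each type, the two laws are thus either equal, or they are $\mathrm{Bin}(w,1-\pi)$ and $\mathrm{Bin}(w+1,1-\pi)$.

In the second case, their likelihood ratio at $j$ is $(w+1-j)/((w+1)\pi)$. With $H\sim\mathrm{Bin}(w+1,\pi)$, their total variation distance is
$$\frac12\,\mathbb E\left|\frac H{\mathbb EH}-1\right|\le\frac1{2\sqrt{(w+1)\pi}}\le\frac1{2\alpha\sqrt w}.$$
There are at most $2N^2$ types, and $\alpha\sqrt w\ge k^\gamma/(3N)$. The total distance is at most $3N^3/k^\gamma\le1/10$. $\square$

### 4.2 Realization in the Plane

The geometry must make every schedule exactly optimal, since the simulation relies on a random choice among schedules. Each site receives $2k+2$ additional *guard lines*, so $n=O(k^2)$.

**Lemma 12.** *Let $k$ be sufficiently large and let $T\ge2^k$ be an integer. In time polynomial in $k$ and $\log T$, the bundle lines and guard lines can be placed in $\mathbb R^2$ so that:*

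1. *If some $k$ points come within distance $T$ of every line, then a schedule exists.*
2. *For every schedule, assigning the bundle lines as scheduled and the guard lines to their own sites gives an optimal clustering, of cost at most $2^k$.*

*(See Appendix A.3 for the proof.)*

*Proof of Theorem 2.* Apply Lemma 12 with $T=2^{\lceil n^\kappa\rceil+k}$. Label the bundle lines using Lemma 11. Label each guard line by its site, and delete this label independently with probability $\alpha$. For the flip predictor, also replace each $\bot$ by an independent uniform label.

Run the assumed algorithm for its polynomial time bound. Accept if it returns at most $k$ centers and every line is within distance $T$ of one of them.

If the graph has no cover of size at most $K$, Lemmas 12 and 10 show that we never accept.

If it has such a cover $U$, every outcome of $\sigma_U$ gives an optimal clustering with cluster sizes between $2k+2$ and $2k+4$. Given the noisy labels of this clustering, the algorithm returns cost at most $2^{n^\kappa}2^k\le T$ with probability at least $2/3$. The same bound holds after averaging over $\sigma_U$. By Lemma 11, we accept on the simulated labels with probability at least $2/3-1/10>1/2$. Hence Vertex Cover is in RP. $\square$

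These hard instances also satisfy the error-rate condition of Section 1. Under the flip predictor with $k^{-1/2+\gamma}\le\alpha<1/4$, each cluster loses and gains at most $(1+o(1))\alpha|L_i^*|$ lines in expectation. Since $\alpha|L_i^*|\ge\sqrt k$, Chernoff's inequality shows that, with probability $1-o(1)$, no cluster loses or gains more than $2\alpha|L_i^*|$ lines. The predicted partition then has error rate $2\alpha$. An assumption such as the stability used by Anonymous (n.d.) is therefore needed even when the errors are independent and the clusters are large and balanced.

## 5 Conclusions

With polynomially many lines, independent label noise has a computational threshold at exponent $1/2$. Below it, sampling and matching give a near-optimal solution in any dimension. Above it, the labels can be simulated on planar instances that encode Vertex Cover.

Our results are theoretical, and the constants are not optimized. They leave open the window between $1/(\sqrt k\log^2n)$ and $k^{-1/2+o(1)}$. The lower bound also uses instances with many optimal clusterings, and we do not know whether a unique optimum changes the threshold.

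## A Missing Proofs

### A.1 Proof of Lemma 3

Let $\Pi_\ell$ be the orthogonal projection onto the complement of the direction of $\ell$. Put $z=z(a,b)$ and $v=x-z$, and abbreviate $\delta_\ell=\delta(\ell,x)$.

Since $z\in a$, we have $\|\Pi_av\|=\delta_a$. Also $\delta(b,z)$ is the distance between $a$ and $b$, which is at most $\delta_a+\delta_b$. Hence
$$\|\Pi_bv\|\le\delta_b+\delta(b,z)\le\delta_a+2\delta_b.$$

Write $v=su+\Pi_av$, where $u$ is a unit direction of $a$. Applying $\Pi_b$ gives $|s|\sin(a,b)\le2\delta_a+2\delta_b$. Every line $\ell'$ with $\sin(a,\ell')\le\sin(a,b)$ therefore satisfies
$$\|\Pi_{\ell'}v\|\le|s|\sin(a,\ell')+\delta_a\le3\delta_a+2\delta_b.$$
This applies to both $\ell$ and $e$. Using $\delta(\ell,z)\le\delta(e,z)$, we obtain
$$\delta_\ell\le\delta(e,z)+\|\Pi_\ell v\|\le\delta_e+\|\Pi_ev\|+\|\Pi_\ell v\|\le\delta_e+6\delta_a+4\delta_b.$$
The last sum is at most $11\,\Delta(\{a,b,e\},x)$, even if some of the three lines coincide. $\square$

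### A.2 Proof of Lemma 4

Suppose that $\ell\notin A'$ and no triple in $A'$ dominates $\ell$. Then $\ell\in\mathrm{anc}(A'\cup\{\ell\})$. This last event is independent of whether $\ell\in A'$. The expected number of such lines is therefore at most
$$\sum_{\ell\in A}(1-p)\Pr[\ell\in\mathrm{anc}(A'\cup\{\ell\})]=\frac{1-p}{p}\,\mathbb E|\mathrm{anc}(A')|\le\frac3p,$$
where $\mathrm{anc}(\emptyset)=\emptyset$.

For general $j$, color the lines of $A'$ independently and uniformly with $2j$ colors. Each color class is a sample of $A$ of rate $p/(2j)$. Count the pairs consisting of a line $\ell\in A\setminus A'$ and a class containing no triple that dominates $\ell$. By the first part, their expected number is at most $2j\cdot6j/p$.

Each line $\ell\in A\setminus A'$ with $\nu_{A'}(\ell)<j$ belongs to more than $j$ such pairs. Dividing by $j$ proves the lemma. $\square$

### A.3 Proof of Lemma 12

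Write $a\lesssim b$, or $b\gtrsim a$, if $a\le k^{O(1)}b$ with an absolute constant in the exponent. Since $T\ge2^k$ and $k$ is large, one factor of $T$ exceeds every hidden factor. A point is *near* a line if their distance is at most $T$.

**Construction.** Number the stations $s=1,2,\dots$, and put station $s$ at $p_s=T^{17}(s,s^2)$. Each station gets a vector $u_s$ with $1\le\|u_s\|\lesssim1$. This defines local coordinates $(\xi,\eta)$ by
$$x=p_s+\xi u_s+\eta u_s^\perp,$$
where $\perp$ denotes rotation by a right angle. The *axis* of the station is the line $\eta=0$. Each bundle has a *port* on the axis of each of its two stations. Its *spine* is the line through these ports.

- At a station other than a fork, set $u_s=(0,1)$. Its $j$-th incident bundle has port $(jT^8,0)$.
- At a fork, the private and output bundles have port $p_s$. This determines the private spine, with direction $(1,\omega)$, say. Define $u_s$ by $u_s+T^{-6}u_s^\perp=(1,\omega)$, so that the private spine is $\eta=\xi/T^6$. The input port is $(T^8,0)$.

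A chain bundle consists of the translates of its spine by the global vectors $(0,rT^5)$, for $r\in[m]$. Number the sites of each station $r=1,2,\dots$. At a fork, the private line of site $r$ is
$$\eta=rT^5+\xi/T^6.$$
At every station, the guard lines of site $r$ are
$$\eta=rT^5+j\xi/T^9\pm1,\qquad j=0,\dots,k.$$
They bound $k+1$ strips. All coordinates are rational, with polynomial bit length.

The *box* and *inner box* of site $r$ are, respectively,
$$\{|\xi|\le4T^{10},\ |\eta-rT^5|\le7kT\}\quad\text{and}\quad\{|\xi|\le T^9/(2k),\ |\eta-rT^5|\le1/2\}.$$
The inner box lies in all the strips of the site. Each box lies within distance $\lesssim T^{10}$ of its station, and the boxes are pairwise disjoint.

**Bundle lines near a box.** The line through $p_s$ and $p_{s'}$ has slope $s+s'\in[3,2k]$. Its distance from every other station is $\gtrsim T^{17}$. Ports are within $\lesssim T^8$ of their stations, so the slope of a spine differs from $s+s'$ by $\lesssim T^{-9}$. This also verifies the stated bounds on $\|u_s\|$.

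Bundle lines are translates of their spine by $\lesssim T^5$. They can thus be near only boxes of the two stations that their bundle joins.

Call a bundle *transversal* at one of its stations unless it is the private bundle at its fork. A transversal bundle makes an angle $\gtrsim1$ with the axis. For vertical axes, this follows from the slope bound. At a fork, the three incident bundles lead to different stations, so their slopes differ by at least $1/2$, and the axis is within angle $T^{-6}$ of the private spine.

A line of a transversal bundle with port $(\xi_0,0)$ therefore has local equation
$$\xi=\xi_0+a+b\eta,\qquad|a|\lesssim T^5,\quad|b|\lesssim1.\tag{5}$$
A point of a box near this line has $|\xi-\xi_0|\lesssim T^5$. Ports of distinct transversal bundles are at least $T^8$ apart. Lines within a bundle are parallel and $\gtrsim T^5$ apart. Hence a point of a box is near at most one transversal line.

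Now take a point in the box of fork site $r$. Since $|\xi|/T^6\le4T^4$, it is not near the private line of any other site. If it is near its own private line, then $|\xi|\lesssim T^7$. It is then not near an input line, whose port has $\xi_0=T^8$. We have proved:

> **(F1)** The bundle lines near a point in the box of a site form a set that Definition 4 allows this site to receive.

**Guard lines near a box.** Work in the coordinates of station $s$. We claim that the boxes of all other stations satisfy $|\xi|\lesssim T^{17}$ and $|\eta|\gtrsim T^{11}$. This is immediate if the axis is vertical.

At a fork, the port at its selector lies on $\eta=\xi/T^6$ with $|\xi|\gtrsim T^{17}$, and so has $|\eta|\gtrsim T^{11}$. Every remaining station is at distance $\gtrsim T^{17}$ from the private spine, from which the axis deviates by only $\lesssim T^{11}$ in this range. The claim follows because boxes have extent $\lesssim T^{10}$.

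For $|\xi|\lesssim T^{17}$, the guard lines of station $s$ have $|\eta|\lesssim T^8$. They are thus not near the boxes of other stations. For $|\xi|\le4T^{10}$, the guard lines of site $r$ have $|\eta-rT^5|\lesssim T$. They are thus not near the other boxes of station $s$. Hence:

> **(F2)** A point in the box of a site is not near any guard line of another site.

**Proof of part 1.** Suppose that every line is near one of $k$ centers. For each site $r$, two of its $k+1$ guard lines with sign $+$ are near the same center $(\xi,\eta)$. Since $\|u_s\|\ge1$, this gives
$$|\eta-rT^5-j\xi/T^9-1|\le2T$$
for two different values of $j$. Subtracting yields $|\xi|\le4T^{10}$, and then $|\eta-rT^5|\le7kT$.

Each of the $k$ disjoint boxes therefore contains exactly one center. Assign each bundle line to the site of a center near it. By (F1), this is a schedule.

**Proof of part 2.** Let $\beta$ be the sum of the widths of all guard strips. Then $\beta\lesssim1$, so $\beta\le2^k\le T$.

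Every solution has cost at least $\beta$. Indeed, a solution of cost at most $T$ has one center in each box, as just shown. By (F2), this center serves all guard lines of its site. The two lines bounding a strip then contribute at least its width.

Given a schedule, place the center of site $r$ as follows.

- If the site receives no transversal line, use $(0,rT^5)$. At a fork, this point lies on its private line.
- If it receives only a transversal line, use the point where that line meets $\eta=rT^5$. By (5), this point has $|\xi|\lesssim T^8$.
- If it receives its private line and an output line, use their intersection. By (5) with $\xi_0=0$, this point has $|\xi|\lesssim T^5$, and hence $|\eta-rT^5|\lesssim1/T$.

In each case the center lies in the inner box, so the guard lines contribute exactly $\beta$. Every bundle line passes through its assigned center. By (F2), every guard line is assigned to its nearest center. The schedule thus gives an optimal clustering of cost $\beta$. $\square$
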